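\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\te{\theta}
\newcommand\vep{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\ind{\mathbb{I}}
\newcommand\Id{\mathrm{Id}}
\newcommand\diff{\mathrm{d}}
\newcommand\post{\pi^{(n)}}
\newcommand\cV{\mathcal{V}}
\newcommand\cN{\mathcal{N}}

\title{On Doob's Theorem for Loss-Based Learning\\ and the Optimality of Bayesian Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Doob's theorem, under any prior, the Bayesian probability of any hypothesis converges almost surely to its truth value. We determine which loss-based updates of a finite-dimensional parameter share this property. For regular losses it holds if and only if the covariance of the loss gradient is dominated by the Hessian of the risk, that is, if and only if credible intervals do not asymptotically undercover. Bayesian updating is then the unique fastest rule for which Doob's theorem holds. Thus asymptotic requirements fix both the form of the loss and the learning rate. The proof rests on a maximal inequality for updates that are not martingales, valid for arbitrary priors.

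\medskip\noindent\emph{Keywords:} Consistency; Gibbs posterior; Learning rate; Loss function; Maximal inequality.
\end{abstract}

\section{Introduction}

This paper identifies the loss functions that can replace the negative log-likelihood without destroying Doob's consistency theorem. It then shows that, among them, the Bayesian one learns fastest. The observations $X_1,X_2,\dots$ are independent and identically distributed, and the parameter $\te$ is finite-dimensional.

Let $\pi$ be a prior and $l(\te,x)$ a loss. The distribution $\nu$ that minimizes $\sum_{i\le n}\int l(\te,X_i)\,\nu(\diff\te)$ plus the Kullback--Leibler divergence of $\nu$ from $\pi$ is
\begin{equation}\label{post}
\post(A)=\frac{\int_A e^{-L_n(\te)}\,\pi(\diff\te)}{\int e^{-L_n(\te)}\,\pi(\diff\te)},
\end{equation}
where $L_n(\te)=\sum_{i\le n}l(\te,X_i)$. See Zhang (2006) and Bissiri, Holmes and Walker (2016). Bayesian updating in a model with densities $p_\te$ is the case $l=-\ln p_\te$.

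Bissiri and Walker (2010) sought an asymptotic requirement that would force this choice. For Bernoulli observations and $l(\te,x)=f(p_\te(x))$, they characterized the functions $f$ for which $\post$ concentrates near the true value $\te_0$. They also showed that $n$ times its variance tends to $\te_0(1-\te_0)/\{-\te_0f'(\te_0)\}$. These two facts do not select an $f$. Multiplying $f$ by a large constant preserves concentration and makes the variance as small as we please. The logarithm was therefore chosen by an informal argument, and its multiplier, now called the learning rate, by a standardization of losses. A standardization is also used in Bissiri and Walker (2012). Later work selects the rate by calibration or predictive performance; see Gr\"unwald and van Ommen (2017), Lyddon, Holmes and Walker (2019) and Syring and Martin (2019).

What is missing is a form of consistency that limits the speed of learning. The theorem of Doob (1949) turns out to provide one. It says that in an identifiable model, for every prior $\pi$ and every Borel set $A$, the Bayesian posterior satisfies
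\begin{equation}\label{doob}
\post(A)\longrightarrow \ind_A(\te_0)\qquad P_{\te_0}\text{-a.s., for $\pi$-almost every }\te_0 .
\end{equation}
This is more than concentration near $\te_0$, which gives no information when $\te_0$ lies on the boundary of $A$. That is the situation whenever $A$ is a true point hypothesis or a true lower-dimensional submodel.

Let $H$ be the Hessian of the expected loss and $J$ the covariance of the gradient of the loss. We prove that, for regular losses, \eqref{doob} holds for all $\pi$ and $A$ exactly when $J\le H$. Under this constraint the asymptotic variance of $\post$ is at least the inverse Fisher information, and only $-\ln p_\te$ attains the bound. In the Bernoulli case the constraint reads $-\te f'(\te)\le1$.

The existing asymptotic theory of \eqref{post} concerns concentration on neighbourhoods (Walker and Hjort, 2001; Syring and Martin, 2023; Mildner, 2026) and normal approximation under smooth priors (Chernozhukov and Hong, 2003; Miller, 2021). Dawid and Musio (2015) obtain almost-everywhere consistency of model choice by scoring rules, but the predictions that they score are updated by Bayes' theorem. Doob's proof does not extend to \eqref{post}, which is in general not a conditional distribution (McAlinn and Takanashi, 2026). To our knowledge, no characterization of the losses satisfying \eqref{doob} was available.

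Two earlier ideas are close to our criterion. First, $J\le H$ is the second-order form of the central condition $E\exp\{l(\te_0,X)-l(\te,X)\}\le1$ of van Erven et al.\ (2015). That condition yields a supermartingale, which is enough when $\te_0$ is an atom of the prior. The difficulty in \eqref{doob} lies with arbitrary singular priors and arbitrary sets, and we assume no exponential moments. Second, overreaction to data is known to obstruct learning in other schemes (Epstein, Noor and Sandroni, 2010). Our proof that $J\le H$ is necessary uses the law of the iterated logarithm in the manner of Hannan and Quinn (1979), with prior weights of the kind used by Robbins (1970). The Appendix contains the proofs.

\section{Preliminaries}

Let $\Theta\subset\R^d$ be open. A prior is any Borel probability measure on $\Theta$. For symmetric matrices, $J\le H$ and $J<H$ mean that $H-J$ is positive semidefinite and positive definite, respectively. We write $|x|_H^2=x^\top Hx$, and $B(\te,r)$ for an open Euclidean ball. Positive constants $c,C,\vep$ may change from line to line.

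A \emph{rule} is a sequence of real, jointly measurable functions $L_n(\te)=L_n(\te;X_1,\dots,X_n)$, used to update every prior through \eqref{post}. Cumulative losses are the main example. The extra generality allows learning rates estimated from the data.

Given $\te_0\in\Theta$, a positive definite matrix $H$ and vectors $s_n$, say that a sequence of functions $(L_n)$ has the \emph{expansion} $(\te_0,H,s_n)$ if:
\begin{enumerate}
\item[a)] for every $\delta>0$,
\[\liminf_{n\to\infty}\ \inf_{|\te-\te_0|\ge\delta}\ n^{-1}\{L_n(\te)-L_n(\te_0)\}>0;\]
\item[b)] there are $C,\delta,\vep>0$ such that, for large $n$ and $|h|\le\delta$,
\[\Big|L_n(\te_0+h)-L_n(\te_0)-h^\top s_n-\tfrac n2|h|_H^2\Big|\le C\,(n^{-\vep}+|h|^\vep)(1+n|h|^2).\]
\end{enumerate}
Let the $X_i$ have law $P$. A rule is \emph{regular at $P$, with characteristics $(\te_0,H,J)$,} if almost surely it has the expansion $(\te_0,H,\sum_{i\le n}\psi(X_i))$. Here $\psi(X_1)$ must have mean zero, positive definite covariance $J$, and a finite moment of some order greater than two. For large $n$ the function $L_n$ is then bounded below, so \eqref{post} is well defined.

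These are the usual conditions for smooth $M$-estimation. For a cumulative loss, (a) is Wald's separation condition, and
\[\psi=\nabla l(\te_0,\cdot),\qquad H=E\,\nabla^2l(\te_0,X_1).\]
Condition (b) holds if $\nabla^2l(\te_0,X_1)$ has a moment of order greater than one and $\nabla^2l(\cdot,x)$ is H\"older continuous near $\te_0$ with an integrable constant. This follows from Taylor's theorem and the Marcinkiewicz--Zygmund strong law.

A rule is \emph{regular for the model} $(P_\te)_{\te\in\Theta}$ if it is regular at each $P_\te$, with characteristics $(\te,H(\te),J(\te))$, and $H$ and $J$ are locally H\"older continuous. It is \emph{Doob consistent} if \eqref{doob} holds for every prior and every Borel set.

One fixed prior will serve as a test for all rules. Let $u,v,k$ be independent. Let $u$ and $v$ have a distribution on $\Q^d$ that charges every point, and let $k$ take the value $j\ge2$ with probability proportional to $1/(j\ln^2j)$. Denote by $\pi_*$ the law of $u+2^{-k}v$ conditioned to lie in $\Theta$. Its atoms are the rational points of $\Theta$.

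\section{Theory}

We first characterize the Doob consistent rules, and then find the fastest one.

\subsection{Consistency}

\begin{theorem}\label{main}
For a rule that is regular for the model $(P_\te)_{\te\in\Theta}$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The rule is Doob consistent.
\item[(ii)] Under the prior $\pi_*$, for every rational $\te_0\in\Theta$, $\post(\{\te_0\})\to1$ $P_{\te_0}$-a.s.
\item[(iii)] $J(\te)\le H(\te)$ for every $\te\in\Theta$.
\item[(iv)] Under one, or equivalently every, prior with a continuous positive density, each equal-tailed credible interval for each $v^\top\te$, $v\neq0$, has limiting $P_{\te_0}$-coverage at least its nominal level, for every $\te_0$.
\end{enumerate}
\end{theorem}

The equivalence of (iii) and (iv) is the familiar comparison of $H^{-1}$ with the sandwich covariance $H^{-1}JH^{-1}$ (Chernozhukov and Hong, 2003; Miller, 2021). The new assertion is that this comparison decides (i). A rule that is overconfident by any amount, in any direction, fails to learn some hypothesis of positive prior probability. A rule that is never overconfident learns every hypothesis under every prior.

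Loss-based updating is often used without a model. The same threshold then applies, and the exceptional set depends neither on the law of the data nor on the loss.

\begin{theorem}\label{free}
\begin{enumerate}
\item[(i)] For every prior $\pi$ and Borel set $A$ there is a $\pi$-null set $\Theta_0$ with the following property. If any rule is regular at any $P$, with $\te_0\notin\Theta_0$ and $J<H$, then $\post(A)\to\ind_A(\te_0)$ $P$-a.s.
\item[(ii)] If a rule is regular at $P$, $\te_0$ is rational and $J\le H$ fails, then under the prior $\pi_*$
\[\liminf_{n\to\infty}\post(\{\te_0\})=0\qquad P\text{-a.s.}\]
The same holds for arbitrary $\te_0$ if $u$ is replaced by $\te_0$ in the definition of $\pi_*$.
\end{enumerate}
\end{theorem}

This covers ordinary posteriors in misspecified models. For example, apply a Poisson likelihood to counts with mean $\te_0$, variance $\sigma^2>0$ and finite third moment. Then $H=1/\te_0$ and $J=\sigma^2/\te_0^2$. So Doob's theorem for the mean survives underdispersion and fails under any overdispersion.

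\subsection{The choice of the loss function}

Consider first the learning rate. Suppose that $(L_n)$ is regular at $P$ and that $w_n=w+O(n^{-\vep})$ almost surely, for a constant $w>0$. Since $|s_n|=O(n^{1/2}\ln n)$, the rule $(w_nL_n)$ is regular with characteristics $(\te_0,wH,w^2J)$. The threshold in Theorems \ref{main} and \ref{free} is therefore
\[w_*=\text{the smallest eigenvalue of }H^{1/2}J^{-1}H^{1/2}.\]
The information matching rate of Lyddon, Holmes and Walker (2019) is $\mathrm{tr}(HJ^{-1}H)/\mathrm{tr}(H)$. This is an average of all the eigenvalues of the same matrix, with positive weights. Hence it exceeds $w_*$ unless $J$ is proportional to $H$.

We now optimize over the loss itself. Suppose that $\Theta$ is connected, that the $P_\te$ have positive densities $p_\te$, and that $l(\te,x)$ and $p_\te(x)$ are continuously differentiable in $\te$. Suppose that the cumulative loss is regular for the model with $\psi=\nabla l$, that the Fisher information $I(\te)$ is finite, and that
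\begin{equation}\label{bartlett}
E_\te\big[\nabla l(\te,X_1)\,\nabla\ln p_\te(X_1)^\top\big]=-H(\te).
\end{equation}
Equation \eqref{bartlett} is what results from differentiating $E_\te\nabla l(\te,X_1)=0$ under the integral sign. Let $\mathrm{Cov}_n$ be the covariance matrix of $\post$, for a prior with a continuous positive density and finite second moment.

\begin{theorem}\label{bayes}
Under these conditions, every Doob consistent loss satisfies, for all $\te_0$,
\[\lim_{n\to\infty}n\,\mathrm{Cov}_n=H(\te_0)^{-1}\ \ge\ I(\te_0)^{-1}\qquad P_{\te_0}\text{-a.s.}\]
More precisely, with $\Delta=\nabla l(\te,X_1)+\nabla\ln p_\te(X_1)$,
\begin{equation}\label{gap}
E_\te[\Delta\Delta^\top]\le I(\te)-H(\te).
\end{equation}
The limit equals $I(\te_0)^{-1}$ for all $\te_0$ if and only if there is a function $c$ such that, for almost every $x$, $l(\te,x)=-\ln p_\te(x)+c(x)$ for all $\te$.
\end{theorem}

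The step from $J\le H$ to \eqref{gap} is a form of the information inequality of Godambe (1960). That inequality alone cannot fix the scale of $l$, because the sandwich covariance is unchanged when $l$ is multiplied by a constant. Theorem \ref{main} supplies the constraint that does.

For Bernoulli observations the criterion is explicit. Bissiri and Walker (2010) showed that concentration near $\te_0$ is equivalent to
\begin{equation}\label{proper}
xf'(x)=(1-x)f'(1-x),\qquad f'(x)<0,\qquad 0<x<1.
\end{equation}

\begin{proposition}\label{bern}
Let $f$ satisfy \eqref{proper}, with $f'$ locally H\"older continuous. The loss $f(p_\te(x))$ is Doob consistent for the Bernoulli model if and only if $-\te f'(\te)\le1$ for all $\te\in(0,1)$.
\end{proposition}

So the limit $\te_0(1-\te_0)/\{-\te_0f'(\te_0)\}$ is minimized, at all $\te_0$ at once, by $f=-\ln$ and its translates only. The loss $-M\ln x$ is Doob consistent exactly for $0<M\le1$, and the Brier loss $M(1-x)^2$ exactly for $0<M\le2$. These are also the mixability constants of the two losses in sequential prediction (van Erven, Reid and Williamson, 2012).

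\section{Discussion}

In a regular parametric model, Bayesian updating is singled out among regular losses by two requirements. Beliefs about every hypothesis should converge to the truth, whatever the prior. Subject to this, they should concentrate as fast as possible. Both requirements refer to independent observations with a fixed parameter, and neither needs a convention about the units of loss.

Almost sure convergence is essential to this conclusion. At an atom of the prior, every regular rule gives $\post(\{\te_0\})\to1$ in probability; see the remark after the proof of Theorem \ref{free}. An overconfident rule is therefore right at most sample sizes, but it becomes nearly certain of a falsehood infinitely often.

Two limitations remain. Theorem \ref{main} includes the boundary case, where $H-J$ is positive semidefinite and singular, whereas Theorem \ref{free} does not. We do not know whether one null set serves for all $P$ in that case. Also, the constants in the maximal inequality depend on $d$, so the results make no claim about nonparametric models.

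\section*{Appendix}

Priors are regarded as measures on $\R^d$. For $y\in\R^d$ and $\Gamma$ positive definite, let $\pi[y,\Gamma]$ be the probability measure proportional to $\exp(-|\te-y|_\Gamma^2/2)\,\pi(\diff\te)$. Call $\te_0$ \emph{typical} if $\liminf_{r\to0}r^{-d}\pi(B(\te_0,r))>0$. The derivative of Lebesgue measure with respect to $\pi$ along balls exists and is finite $\pi$-almost everywhere (Mattila, 1995, Theorem 2.12). Hence $\pi$-almost every point is typical.

The first lemma replaces a regular rule by a quadratic one.

\begin{lemma}\label{compare}
Let $\te_0$ be typical and let $(L_n)$ have the expansion $(\te_0,H,s_n)$. Suppose that
\[y_n-\te_0=O(n^{-1/2}\ln n),\qquad s_n+nH(y_n-\te_0)=O(n^{1/2-\vep}).\]
Then $\post-\pi[y_n,nH]\to0$ in total variation. If $\pi$ has a continuous positive density, then $\post-\cN(y_n,(nH)^{-1})\to0$ in total variation. If it also has a finite second moment, then $n\,\mathrm{Cov}_n\to H^{-1}$.
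\end{lemma}

\begin{proof}
Put $D_n(h)=L_n(\te_0+h)-L_n(\te_0)$ and $q_n(h)=\frac n2|h|_H^2-nh^\top H(y_n-\te_0)$. The $\pi$-densities of the two measures are proportional to $e^{-D_n}$ and $e^{-q_n}$. Since $n^{1/2}|h|\le1+n|h|^2$, condition (b) gives
\[|D_n(h)-q_n(h)|\le C(n^{-\vep}+|h|^\vep)(1+n|h|^2),\qquad |h|\le\delta.\]
Let $r_n=n^{-1/2}\ln^2n$. On $|h|\le r_n$, $D_n-q_n\to0$ uniformly. If $\delta$ is small and $n$ large, both functions are at least $cn|h|^2\ge c\ln^4n$ on $r_n<|h|\le\delta$. On $|h|>\delta$ both are at least $cn$, using (a). On $|h|\le1/n$ both tend uniformly to zero, so both normalizing integrals are at least $cn^{-d}$.

Thus both normalized densities are $O(n^de^{-c\ln^4n})$ on $|h|>r_n$, and their ratio tends uniformly to one on $|h|\le r_n$. This proves the first assertion.

If $\pi$ has a continuous positive density, then on $|h|\le r_n$ the Lebesgue density of $\post$ is $1+o(1)$ times that of $\cN(y_n,(nH)^{-1})$, uniformly. In the variable $\sqrt n(\te-y_n)$ this region eventually contains any bounded set. If $\pi$ has a finite second moment, the complement contributes $O(n^{d+1}e^{-c\ln^4n})$ to the first two moments of this variable. The other assertions follow.
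\end{proof}

We use the following strong approximation (Einmahl, 1987). If i.i.d.\ centred vectors have covariance $J$ and a finite moment of order $p\in(2,3)$, then on an enlarged probability space their partial sums are almost surely within $o(n^{1/p})$ of those of i.i.d.\ $\cN(0,J)$ vectors $\zeta_i$. Apply this to $\psi(X_i)$, for a rule regular at $P$, and set $y_n=\te_0-(nH)^{-1}\sum_{i\le n}\zeta_i$. Then
\begin{equation}\label{ylaw}
(y_n)\text{ is the sequence of averages of i.i.d.\ $\cN(\te_0,\Sigma)$ vectors},\qquad \Sigma=H^{-1}JH^{-1}.
\end{equation}
For typical $\te_0$, Lemma \ref{compare} applies almost surely. So $\post(A)\to\ind_A(\te_0)$ almost surely if and only if
\begin{equation}\label{goal}
\pi[y_n,nH](A)\longrightarrow\ind_A(\te_0)\qquad\text{a.s.}
\end{equation}
This statement involves only the law of $(y_n)$.

We shall compare $\pi[y_n,nH]$ with the Bayesian posterior of an auxiliary experiment. Fix $a\in(0,1]$ and a H\"older continuous function $g$ from $\R^d$ to the symmetric matrices, with $a\,\Id\le g\le a^{-1}\Id$. Let $\vartheta\sim\pi$ and $\xi_1,\xi_2,\ldots\sim\cN(0,\Id)$ be independent. Starting from $m_0=0$, define
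\[g_n=g(m_{n-1}),\qquad Y_n=\vartheta+g_n^{-1/2}\xi_n,\qquad \Lambda_n=\sum_{i\le n}g_i,\qquad m_n=\Lambda_n^{-1}\sum_{i\le n}g_iY_i,\]
and put $Z_n(\te)=\Lambda_n^{1/2}(\te-m_n)$. Write $\PP$ for the joint law and $\PP_\te$ for the law when $\vartheta=\te$.

Since $g_i$ is a function of $Y_1,\dots,Y_{i-1}$, the likelihood is proportional to $\exp(-\sum_{i\le n}|Y_i-\te|_{g_i}^2/2)$, and hence to $\exp(-|Z_n(\te)|^2/2)$. The conditional law of $\vartheta$ given $Y_1,\dots,Y_n$ is therefore
\[\mu_n=\pi[m_n,\Lambda_n].\]

\begin{lemma}\label{aux}
For $0<\beta<1$ there is $C=C(d,a,\beta)$ such that, for all $\te$, $N\ge1$ and $z\ge0$,
\begin{equation}\label{tail}
\PP_\te\Big(\max_{N\le n\le2N}|Z_n(\te)|\ge z\Big)\le Ce^{-\beta z^2/2}.
\end{equation}
Moreover, there is $\vep>0$ such that, $\PP_\te$-a.s., $|Z_n(\te)|=O(\ln n)$ and
\begin{equation}\label{approx}
\Lambda_n=ng(\te)+O(n^{1-\vep}),\qquad m_n=\te+n^{-1}g(\te)^{-1/2}\sum_{i\le n}\xi_i+O(n^{-1/2-\vep}).
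\end{equation}
\end{lemma}

\begin{proof}
We use the method of mixtures (Robbins, 1970). Under $\PP_\te$ let $M_n=\sum_{i\le n}g_i^{1/2}\xi_i=\Lambda_n(m_n-\te)$, so that $|Z_n(\te)|^2=M_n^\top\Lambda_n^{-1}M_n$. For each $t\in\R^d$, $\exp(t^\top M_n-t^\top\Lambda_nt/2)$ is a martingale with mean one. Average over $t\sim\cN(0,(\gamma N)^{-1}\Id)$, where $\gamma=a(1/\beta-1)$. This gives the mean one martingale
\[\det\big(\Id+\Lambda_n/(\gamma N)\big)^{-1/2}\exp\big\{\tfrac12M_n^\top(\Lambda_n+\gamma N\,\Id)^{-1}M_n\big\}.\]
For $N\le n\le2N$ we have $\Lambda_n+\gamma N\,\Id\le\Lambda_n/\beta$, so the martingale is at least $\{1+2/(a\gamma)\}^{-d/2}e^{\beta|Z_n(\te)|^2/2}$. The maximal inequality for nonnegative martingales gives \eqref{tail}.

The Borel--Cantelli lemma along $N=2^k$ now gives $|Z_n(\te)|=O(\ln n)$, that is, $m_n-\te=O(n^{-1/2}\ln n)$. Hence $g_i-g(\te)$ and $g_i^{1/2}-g(\te)^{1/2}$ are $O(i^{-3\vep})$ for some $\vep\in(0,1/6)$, and $\Lambda_n=ng(\te)+O(n^{1-3\vep})$. The martingale $\sum_i i^{2\vep-1/2}\{g_i^{1/2}-g(\te)^{1/2}\}\xi_i$ has summable conditional variances, so it converges almost surely. By Kronecker's lemma, $M_n=g(\te)^{1/2}\sum_{i\le n}\xi_i+o(n^{1/2-2\vep})$. Substituting in $m_n-\te=\Lambda_n^{-1}M_n$ yields \eqref{approx}.
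\end{proof}

The next lemma is deterministic. Fix $\delta\in(0,1)$ and a Borel set $U$. For $\te\in\R^d$ and $j\ge1$, call an integer $n\ge1$ \emph{critical for $(\te,j)$} if there are $m\in\R^d$ and $\Lambda$, with $an\,\Id\le\Lambda\le a^{-1}n\,\Id$, such that the ellipsoid $S=\{x:|x-m|_\Lambda<j\}$ satisfies
\[\te\in S,\qquad \pi[m,\Lambda](S)\ge\delta e^{-j^2},\qquad \pi[m,\Lambda](U)\le\tfrac12.\]
For a point deep inside $U$, this can happen only over a short range of sample sizes. This fact takes the place of any smoothness or doubling assumption on $\pi$.

\begin{lemma}\label{critical}
There is $R=R(a,\delta)$ with the following property. If $n$ is critical for $(\te,j)$ and $B(\te,Rj/\sqrt n)\subset U$, then no $n'\ge32n/a^2$ is critical for $(\te,j)$.
\end{lemma}

\begin{proof}
Suppose that both are critical, with witnesses $(m,\Lambda)$ and $(m',\Lambda')$. Let $W$ and $W'$ be the normalizing integrals of $\pi[m,\Lambda]$ and $\pi[m',\Lambda']$. Let $S$ be the ellipsoid belonging to $n$, and put $q=n'/n\ge32/a^2$.

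For $x\in S$ we have $|x-\te|\le2j/\sqrt{an}$, so $|x-m'|_{\Lambda'}\le j+2j\sqrt q/a\le3j\sqrt q/a$. Also $\pi(S)\ge\delta e^{-j^2}W$. Therefore
\[W'\ge\delta\,W\exp\{-j^2-9j^2q/(2a^2)\}.\]
Take $R\ge2/\sqrt a$. For $x\notin U$, the distance $r=|x-\te|$ is at least $Rj/\sqrt n$, so $j\le\sqrt{an}\,r/2$. It follows that $|x-m|_\Lambda\le2\sqrt{n/a}\,r$ and $|x-m'|_{\Lambda'}\ge\sqrt{an'}\,r/2$. Thus
\[|x-m'|_{\Lambda'}^2-|x-m|_\Lambda^2\ge nr^2\Big(\frac{aq}4-\frac4a\Big)\ge\frac{aR^2j^2q}8 .\]
Integrating over $U^c$ gives
\[\pi[m',\Lambda'](U^c)\le\frac{W}{W'}\,e^{-aR^2j^2q/16}\le\frac1\delta\exp\Big\{-j^2q\Big(\frac{aR^2}{16}-1-\frac9{2a^2}\Big)\Big\}.\]
Since $j^2q\ge1$, this is below $1/2$ for a large enough $R=R(a,\delta)$. That contradicts $\pi[m',\Lambda'](U)\le1/2$.
\end{proof}

For $K>2$, let $\cV_K$ be the set of quadratic polynomials $V$ on $\R^d$ such that
\[|z|^2/K-K\le V(z)\le|z|^2/2+K\qquad\text{for all }z.\]
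Their coefficients are bounded, so $|\nabla V(z)|\le C(1+|z|)$ with $C=C(d,K)$. Let $\nu_n^V$ be the probability measure proportional to $e^{-V(Z_n(\te))}\pi(\diff\te)$, and put $\nu_n^*(A)=\sup_{V\in\cV_K}\nu_n^V(A)$. The supremum is measurable, since $\nu^V_n(A)$ is continuous in the coefficients of $V$.

Set $\kappa=1/2-1/K$. The function $\exp\{|z|^2/2-V(z)\}$ lies between $e^{-K}$ and $e^{K+\kappa|z|^2}$, and so
\begin{equation}\label{dom}
\nu_n^V(\diff\te)\le e^{2K}e^{\kappa|Z_n(\te)|^2}\mu_n(\diff\te).
\end{equation}
The following maximal inequality is the main step.

\begin{lemma}\label{maximal}
For $\lambda\in(0,1)$ there is $C=C(d,a,K,\lambda)$ such that, for every prior $\pi$ and Borel set $A$,
\[\PP\Big(\sup_{n\ge1}\nu_n^*(A)>\lambda\Big)\le C\,\pi(A).\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $d,a,K,\lambda$.

\emph{Step 1: enlarging $A$.} We use the cube selection of Calder\'on and Zygmund (1952), with the standard device of shifted dyadic grids. For $\alpha\in\{0,\frac13,\frac23\}^d$ consider the grid of cubes
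\[2^k\big(i+(-1)^k\alpha+[0,1)^d\big),\qquad k\in\mathbb Z,\ i\in\mathbb Z^d.\]
Two cubes of the same grid are nested or disjoint. For each $\te$ and each $r=2^k$, exactly one cube of side $r$ from these $3^d$ grids contains $\te$ in its half-open central third. Call it $Q_r(\te)$. It contains $B(\te,r/3)$.

Let $\eta>0$, to be fixed in Step 2. Call a cube $Q$ \emph{heavy} if $\pi(A\cap Q)>\eta\,\pi(Q)$, and let $U$ be the union of all heavy cubes. A finite union of heavy cubes from one grid is a disjoint union of heavy cubes. Hence
\begin{equation}\label{U}
\pi(U)\le3^d\pi(A)/\eta.
\end{equation}
Define the Borel function $\rho(\te)=\sup\{r:Q_r(\te)\text{ is heavy}\}$, with $\sup\emptyset=0$. Then $B(\te,\rho(\te)/3)\subset U$. If $\rho$ is infinite somewhere, then $U=\R^d$ and the lemma follows from \eqref{U}. So assume that $\rho$ is finite.

\emph{Step 2: the part of $A$ covered by cubes that are not heavy.} For integers $j\ge1$ define the shell $S_{n,j}=\{\te:j-1\le|Z_n(\te)|<j\}$. Let $r_{n,j}$ be the power of two in $(1/(2j\sqrt n),\,1/(j\sqrt n)]$, and put $D=\sqrt{d/a}$.

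Let $Q$ be a cube of side $r_{n,j}$ that meets $S_{n,j}$. On $Q$, $Z_n$ varies by at most $D/j$. So $Q$ lies in the enlarged shell $\{j-1-D\le|Z_n|\le j+D\}$. By the gradient bound, $V\circ Z_n$ varies on $Q$ by at most a constant. If $Q$ is not heavy, it follows that $\nu_n^V(A\cap Q)\le C\eta\,\nu_n^V(Q)$.

Every $\te\in S_{n,j}$ with $\rho(\te)<r_{n,j}$ lies in such a cube, namely $Q_{r_{n,j}}(\te)$. A point lies in at most $3^d$ cubes of a given side, and in at most $2D+2$ enlarged shells. Summing over the cubes and over $j$, we get
\[\sum_j\nu_n^V\big(A\cap S_{n,j}\cap\{\rho<r_{n,j}\}\big)\le C_1\eta,\]
where $C_1$ depends only on $d,a,K$. Fix $\eta=\lambda/(4C_1)$.

\emph{Step 3: the rest of $A$.} Put $\delta=\lambda e^{-2K}/4$. By \eqref{dom}, the shells with $\mu_n(S_{n,j})<\delta e^{-j^2}$ have total $\nu_n^V$-mass at most $e^{2K}\delta\sum_{j\ge1}e^{-j^2/2}\le\lambda/4$. Define
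\[\Phi_n(\te)=\sum_{j\ge1}e^{\kappa j^2}\,\ind\big\{\te\in S_{n,j},\ \rho(\te)\ge r_{n,j},\ \mu_n(S_{n,j})\ge\delta e^{-j^2},\ \mu_n(U)\le\tfrac12\big\}.\]
Step 2 and another use of \eqref{dom} show that
\begin{equation}\label{split}
\nu_n^*(A)\le\frac\lambda2+e^{2K}\int_A\Phi_n\,\diff\mu_n\qquad\text{whenever }\mu_n(U)\le\tfrac12.
\end{equation}

\emph{Step 4: few sample sizes contribute.} Fix $\te$. If $\rho(\te)=0$, then $\Phi_n(\te)=0$ for all $n$. Otherwise, the $j$th term of $\Phi_n(\te)$ can be nonzero only if $|Z_n(\te)|\ge j-1$ and $n$ belongs to the \emph{nonrandom} set
\[T_j=\{n:\ n\text{ is critical for }(\te,j),\ \sqrt n\,\rho(\te)>1/(2j)\}.\]
The elements of $T_j$ with $\sqrt n\,\rho(\te)\le3Rj$ lie in an interval whose endpoints have ratio $36R^2j^4$. If there are other elements, let $n_0$ be the least of them. Then $B(\te,Rj/\sqrt{n_0})\subset U$, so by Lemma \ref{critical} they all lie in $[n_0,32n_0/a^2)$. Thus $T_j$ is covered by at most $Cj$ intervals $[N,2N]$.

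Apply \eqref{tail} on each of these intervals, with $2\kappa<\beta<1$. Uniformly in $\te$,
\begin{equation}\label{phi}
\EE_\te\sup_n\Phi_n(\te)\le C\sum_{j\ge1}j\,e^{\kappa j^2-\beta(j-1)^2/2}=:C_2<\infty.
\end{equation}

\emph{Step 5: stopping.} Let $\tau$ be the first $n$ with $\int_A\Phi_n\,\diff\mu_n>2\delta$. The event $\{\tau=n\}$ and the function $\Phi_n$ are determined by $Y_1,\dots,Y_n$, and $\mu_n$ is the conditional law of $\vartheta$. Hence, by \eqref{phi},
\[2\delta\,\PP(\tau<\infty)\le\sum_n\EE\big[\ind\{\tau=n\}\,\ind_A(\vartheta)\,\Phi_n(\vartheta)\big]\le\int_A\EE_\te\sup_n\Phi_n(\te)\,\pi(\diff\te)\le C_2\,\pi(A).\]
Also, $\mu_n(U)$ is a $\PP$-martingale, so $\PP(\sup_n\mu_n(U)>1/2)\le2\pi(U)$. Outside these two events, \eqref{split} gives $\nu_n^*(A)\le\lambda$ for all $n$. The lemma follows from \eqref{U}.
\end{proof}

\begin{lemma}\label{conv}
Given $\pi$, $A$ and $g$, there is a $\pi$-null set $\Theta_g$ such that, for $\te_0\notin\Theta_g$ and every $K>2$,
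\[\sup_{V\in\cV_K}\big|\nu_n^V(A)-\ind_A(\te_0)\big|\longrightarrow0\qquad\PP_{\te_0}\text{-a.s.}\]
\end{lemma}

\begin{proof}
Let $F\subset A$ be compact and let $\te_0\notin A$ be typical. Under $\PP_{\te_0}$ we have $|Z_n(\te_0)|=O(\ln n)$. So, uniformly in $V\in\cV_K$ and for large $n$, $V\circ Z_n$ is at least $cn$ on $F$ and at most $C\ln^2n$ on $B(\te_0,n^{-1/2})$. This ball has prior mass at least $cn^{-d/2}$, whence $\nu_n^*(F)\to0$.

Since $\nu_n^*(A)\le\nu_n^*(F)+\nu_n^*(A\setminus F)$, Lemma \ref{maximal} gives
\[\PP\big(\vartheta\notin A,\ \limsup_n\nu_n^*(A)>\lambda\big)\le C\,\pi(A\setminus F).\]
By inner regularity of $\pi$, the left side is zero for each $\lambda\in(0,1)$. Thus $\nu_n^*(A)\to0$ almost surely on $\{\vartheta\notin A\}$. Apply the same argument to $A^c$, and use Fubini's theorem. The classes $\cV_K$ increase with $K$, so countably many values of $K$ suffice.
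\end{proof}

\begin{proof}[Proof of Theorem \ref{free}]
(i) Let $\Theta_0$ consist of the points that are not typical, together with the sets $\Theta_g$ for all constant positive definite $g$ with rational entries. We must prove \eqref{goal} for $\te_0\notin\Theta_0$.

Since $J<H$, we have $\Sigma<H^{-1}$. Choose a rational $g$ with $\Sigma<g^{-1}<H^{-1}$. Let $(e_n)$ be the averages of i.i.d.\ $\cN(0,g^{-1}-\Sigma)$ vectors, independent of $(y_n)$. Then $(y_n+e_n)$ has the law of $(m_n)$ under $\PP_{\te_0}$, and we identify the two sequences. Put $b_n=(ng)^{1/2}e_n$ and $\Omega=g^{-1/2}Hg^{-1/2}$. Then
\[\tfrac n2|\te-y_n|_H^2=\tfrac12|Z_n(\te)+b_n|_\Omega^2.\]
Because $0<\Omega<\Id$, one class $\cV_K$ contains $z\mapsto|z+b|_\Omega^2/2$ for all $|b|\le1$. By Lemma \ref{conv}, almost surely the convergence \eqref{goal} holds along the indices with $|b_n|\le1$.

The law of $b_n$ does not depend on $n$, and $|b_n|\le1$ has probability $p>0$. Fix a path $(y_n)$ for which the convergence fails. The error is then bounded away from zero on an infinite set of indices. By independence and Fatou's lemma, with conditional probability at least $p$, infinitely many of these indices have $|b_n|\le1$. By Fubini's theorem, such paths $(y_n)$ must form a null set.

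(ii) Choose $v\in\Q^d$ with $|v|_J^2>|v|_H^2$. Choose $\gamma<1$ and an integer $r\ge2$ such that
\[q:=\gamma\,(1-r^{-2})\,|v|_J^2/|v|_H^2>1.\]
Let $x_n=-v^\top\sum_{i\le n}\psi(X_i)$. By the law of the iterated logarithm, almost surely there are infinitely many $n$ with
\[\big(2\gamma|v|_J^2\,n\ln\ln n\big)^{1/2}\le x_n\le n^{1/2}\ln n .\]
Consider only these $n$, and put $t^*=x_n/(n|v|_H^2)$. Let $k$ be the integer with $2^{-k}\le t^*<2^{-k+1}$. Let $i=\lfloor r2^kt^*\rfloor$ and $t=2^{-k}i/r$. Then $r\le i<2r$ and $|t-t^*|\le t^*/r$. Moreover, $k\to\infty$ and $k=O(\ln n)$.

Condition (b) gives
\begin{align*}
L_n(\te_0)-L_n(\te_0+tv)&=tx_n-\tfrac n2t^2|v|_H^2+o(1)\\
&\ge(1-r^{-2})\frac{x_n^2}{2n|v|_H^2}+o(1)\ \ge\ q\ln\ln n+o(1).
\end{align*}
The vector $iv/r$ ranges over a fixed finite subset of $\Q^d$, so $\pi_*(\{\te_0+tv\})\ge c/(k\ln^2k)$. Therefore
\[\frac{\post(\{\te_0+tv\})}{\post(\{\te_0\})}\ge c\,\frac{(\ln n)^{q-1}}{(\ln\ln n)^2}\longrightarrow\infty\]
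along these $n$. Rationality of $\te_0$ was used only to ensure that $u=\te_0$ has positive probability.
\end{proof}

\noindent\emph{Remark.} In the notation of Lemma \ref{compare}, $-q_n(h)\le n|y_n-\te_0|_H^2-n|h|_H^2/4$. The first term is bounded in probability, and $\int_{\te\ne\te_0}e^{-n|\te-\te_0|_H^2/4}\pi(\diff\te)\to0$. So if $\te_0$ is an atom, $\post(\{\te_0\})\to1$ in probability, whatever $H$ and $J$ are.

\begin{proof}[Proof of Theorem \ref{main}]
Each rational $\te_0$ is an atom of $\pi_*$, so (i) implies (ii). If (ii) holds, Theorem \ref{free}(ii) gives $J\le H$ at the rational points, and continuity gives (iii).

Assume (iii), and fix $\pi$ and $A$. Cover $\Theta$ by countably many closed balls in $\Theta$ on each of which $H$ and $J$ are H\"older continuous. Fix one such ball $F$. Define $g(\te)$ as the value of $HJ^{-1}H$ at the point of $F$ nearest to $\te$. This $g$ is H\"older continuous, and $a\,\Id\le g\le a^{-1}\Id$ for some $a$. It suffices to prove \eqref{goal} for typical $\te_0\in F\setminus\Theta_g$.

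Write $H=H(\te_0)$ and work under $\PP_{\te_0}$. Since $g(\te_0)^{-1}=\Sigma$, the sequence
\[y_n=\te_0+n^{-1}g(\te_0)^{-1/2}\sum_{i\le n}\xi_i\]
has the law \eqref{ylaw}. By (iii), $H\le g(\te_0)$. Hence $\Omega=g(\te_0)^{-1/2}Hg(\te_0)^{-1/2}$ satisfies $0<\Omega\le\Id$, and $V(z)=|z|_\Omega^2/2$ belongs to some $\cV_K$. Lemma \ref{conv} gives $\nu_n^V(A)\to\ind_A(\te_0)$ almost surely.

Now $V(Z_n(\te))=|\te-m_n|_{\Gamma_n}^2/2$, where $\Gamma_n=\Lambda_n^{1/2}\Omega\Lambda_n^{1/2}$. By \eqref{approx}, $\Gamma_n=nH+O(n^{1-\vep})$ and $m_n=y_n+O(n^{-1/2-\vep})$. So the functions $V\circ Z_n$ have the expansion $(\te_0,H,s_n)$ with
\[s_n=-\Gamma_n(m_n-\te_0)=-nH(y_n-\te_0)+O(n^{1/2-\vep}\ln n).\]
Lemma \ref{compare}, applied to these functions, shows that $\nu_n^V(A)-\pi[y_n,nH](A)\to0$. This proves \eqref{goal}, and hence (i).

Finally, let $\pi$ have a continuous positive density, and let $y_n$ be as in \eqref{ylaw}. Let $\xi$ be a standard normal variable. By Lemma \ref{compare}, the credible interval of level $\Pr(|\xi|\le z)$ for $v^\top\te$ has endpoints $v^\top y_n\pm(z+o(1))(v^\top H^{-1}v/n)^{1/2}$. Its coverage tends to
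\[\Pr\Big\{|\xi|\le z\,\big(v^\top H^{-1}v\big/v^\top\Sigma v\big)^{1/2}\Big\}.\]
This is at least the nominal level for all $v\ne0$ exactly when $\Sigma\le H^{-1}$, that is, when $J\le H$. So (iii) and (iv) are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bayes}]
The limit of $n\,\mathrm{Cov}_n$ is given by Lemma \ref{compare}. By \eqref{bartlett} and Theorem \ref{main},
\[0\le E_\te[\Delta\Delta^\top]=J-2H+I\le I-H.\]
This proves \eqref{gap}, and shows that $I$ is invertible with $H^{-1}\ge I^{-1}$.

Suppose that $H=I$ on $\Theta$. Then, for $x$ outside one null set, $\nabla\{l(\te,x)+\ln p_\te(x)\}$ vanishes at every rational $\te$, and by continuity at every $\te$. As $\Theta$ is connected, $l(\te,x)+\ln p_\te(x)$ does not depend on $\te$. Conversely, if $l=-\ln p_\te+c$, then \eqref{bartlett} reads $H=I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bern}]
Put $H(\te)=-f'(\te)/(1-\te)>0$. By \eqref{proper}, the derivative of the loss is $H(\te)(\te-x)$ for $x=0,1$. Thus $L_n'(\te)=nH(\te)(\te-\hat\te_n)$, where $\hat\te_n$ is the sample mean.

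The function $L_n$ decreases up to $\hat\te_n$ and increases afterwards. For small $\delta$, $n^{-1}\{L_n(\te_0\pm\delta)-L_n(\te_0)\}$ tends to $\int_{\te_0}^{\te_0\pm\delta}H(t)(t-\te_0)\,\diff t>0$. Since $\hat\te_n\to\te_0$, this gives (a).

Take $\psi(x)=H(\te_0)(\te_0-x)$, and let $\alpha\le1$ be a H\"older exponent of $H$ near $\te_0$. The remainder in (b) equals
\[n\int_0^h\{H(\te_0+t)-H(\te_0)\}(t+\te_0-\hat\te_n)\,\diff t .\]
Almost surely this is $O\{n|h|^{2+\alpha}+n^{-\alpha/2}(\ln n)(\sqrt n|h|)^{1+\alpha}\}$, which gives (b).

The rule is therefore regular for the model, with $J(\te)=H(\te)^2\te(1-\te)$. Hence $J(\te)/H(\te)=-\te f'(\te)$, and Theorem \ref{main} applies.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bissiri, P.G., Holmes, C.C., Walker, S.G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B} 78, 1103--1130.
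\item Bissiri, P.G., Walker, S.G. (2010). On Bayesian learning from Bernoulli observations. \emph{J. Statist. Plann. Inference} 140, 3520--3530. arXiv:0902.2544.
\item Bissiri, P.G., Walker, S.G. (2012). On Bayesian learning via loss functions. \emph{J. Statist. Plann. Inference} 142, 3167--3173.
\item Calder\'on, A.P., Zygmund, A. (1952). On the existence of certain singular integrals. \emph{Acta Math.} 88, 85--139.
\item Chernozhukov, V., Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\item Dawid, A.P., Musio, M. (2015). Bayesian model selection based on proper scoring rules. \emph{Bayesian Anal.} 10, 479--499.
\item Doob, J.L. (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, 23--27. CNRS, Paris.
\item Einmahl, U. (1987). Strong invariance principles for partial sums of independent random vectors. \emph{Ann. Probab.} 15, 1419--1440.
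\item Epstein, L.G., Noor, J., Sandroni, A. (2010). Non-Bayesian learning. \emph{B.E. J. Theor. Econ.} 10(1).
\item Godambe, V.P. (1960). An optimum property of regular maximum likelihood estimation. \emph{Ann. Math. Statist.} 31, 1208--1211.
\item Gr\"unwald, P., van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. \emph{Bayesian Anal.} 12, 1069--1103.
\item Hannan, E.J., Quinn, B.G. (1979). The determination of the order of an autoregression. \emph{J. R. Stat. Soc. B} 41, 190--195.
\item Lyddon, S.P., Holmes, C.C., Walker, S.G. (2019). General Bayesian updating and the loss-likelihood bootstrap. \emph{Biometrika} 106, 465--478.
\item Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item McAlinn, K., Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.
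\item Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.
\item Miller, J.W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. \emph{J. Mach. Learn. Res.} 22(168), 1--53.
\item Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
\item Syring, N., Martin, R. (2019). Calibrating general posterior credible regions. \emph{Biometrika} 106, 479--486.
\item Syring, N., Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. \emph{Bernoulli} 29, 1080--1108.
\item van Erven, T., Gr\"unwald, P.D., Mehta, N.A., Reid, M.D., Williamson, R.C. (2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.} 16, 1793--1861.
\item van Erven, T., Reid, M.D., Williamson, R.C. (2012). Mixability is Bayes risk curvature relative to log loss. \emph{J. Mach. Learn. Res.} 13, 1639--1663.
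\item Walker, S., Hjort, N.L. (2001). On Bayesian consistency. \emph{J. R. Stat. Soc. B} 63, 811--821.
\item Zhang, T. (2006). From $\vep$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
\end{list}}

\end{document}
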